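# Eliciting Honest Feedback or None: Peer Prediction in Two Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The peer-prediction method makes honest reporting a strict equilibrium, but leaves other equilibria in which reports are informative and false. We show how to remove all of them. Three or more raters each report one signal about one product, and one of them reports first. For almost every known distribution in the finite model of Miller, Resnick, and Zeckhauser, honesty is a strict equilibrium of our scheme, and in every other Nash equilibrium, pure or mixed, each rater sends a fixed default report. The guarantee survives bounded observation costs and conflicts of interest. When observation is costly, no scheme based on simultaneous signal reports can provide it, and with binary signals no two-round scheme with two raters can. With private randomization by the center, the result extends to almost every joint distribution of finite signals, provided two raters have at least three possible signals.

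## 1 Introduction

An editor who pays referees for their opinions can be disappointed in two ways. The referees may all send a stock reply, in which case she learns nothing. Or they may read the paper and shade what they say, in which case their reports vary, agree with one another, and mislead her. Review sites and buyers of labeled data face the same two risks. This paper shows that the second can be designed away.

Miller, Resnick, and Zeckhauser (2005), hereafter MRZ, score each report by how well it predicts another rater's report. Their main result, Proposition 1, is that honesty is then a strict Nash equilibrium, under a condition that holds for almost all distributions. They also scale the scores to cover the cost of effort. These results do not restrict the other equilibria. One kind is unavoidable: if raters care only about payments and effort, some equilibrium conveys no information (Waggoner and Chen, 2014).

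The closest work on the remaining equilibria concerns binary signals. Jurca and Faltings (2009) use several reference reports to remove or devalue dishonest equilibria in pure strategies. Kong, Ligett, and Schoenebeck (2016) cover mixed strategies and, given enough raters, make honesty the best-paid equilibrium. Their mechanism still has equilibria that are informative and dishonest. For larger signal sets, equilibria have been ranked by payment with the help of forecasts (Kong and Schoenebeck, 2018; Schoenebeck and Yu, 2023) or several tasks (Kong, 2024). Those mechanisms need not know the distribution, whereas ours must. Matsushima and Noda (2020) obtain uniqueness from a possible preference for honesty. Whitmeyer (2026) removes equilibria of direct mechanisms by adjusting payments, but in our setting no adjustment can leave honesty as the only equilibrium.

We construct a scheme with just two possible equilibrium outcomes: everyone observes the product and tells the truth, or everyone sends a default report. It needs three raters, allows any finite number of signals, and asks for nothing but the signal. Compared with MRZ's proposition, it uses a stronger condition on the distribution, which still holds almost everywhere, and two rounds of reporting. We prove that simultaneous reporting cannot work once observation is costly.

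One particular report by the first rater may trigger an *audit*, in which two later raters play a scoring game. By sending this report, the first rater bets that the audit will be played honestly. If she never takes the bet, the others have nothing to predict and send their defaults. If she ever takes it, the audit must be honest, and honesty spreads from there to every report.

Several ingredients have precedents. Sequential reporting appears in MRZ, in Zhang and Chen (2014), and in Schoenebeck and Yu (2023). Removing equilibria through a stage that an agent can trigger goes back to Moore and Repullo (1988). Rewarding disagreement among other raters comes from Kong, Ligett, and Schoenebeck (2016) and Kong and Schoenebeck (2018). Rahman (2012) uses secret random instructions to discipline monitors. The main new step is a test that singles out honest play in the audit whatever the later raters infer about the first rater's signal.

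Section 2 presents the scheme, the impossibility result, and the extension to dissimilar raters. Section 3 discusses limitations, and Section 4 concludes.

## 2 A Mechanism with Two Equilibrium Outcomes

A product has type $t\in\{1,\dots,T\}$ with probability $p(t)>0$. There are finitely many raters $i=1,\dots,n$, and rater $i$ has a signal $s_i\in S=\{1,\dots,M\}$, where $T,M\ge2$. Given $t$, the signals are independent with common distribution $f(\cdot|t)>0$. The raters and the center know $p$ and $f$. Write $g(b|a)=\Pr(s_j=b\mid s_i=a)$ for $i\ne j$. One signal is *stochastically relevant* for another if its distinct values give distinct conditional distributions of the other.

Rater $i$ learns her signal only if she pays an observation cost $c_i\in[0,B]$. She may also have an outside interest $w_i\in[0,B]$, an arbitrary function of all signals and reports. She maximizes the expectation of her transfer plus $w_i$, less any cost incurred. The center needs to know only the bound $B$. Raters randomize independently.

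In a *two-round scheme*, rater 1 decides whether to observe and reports $a_1\in S$. The center then runs a finite lottery, which may depend on $a_1$, and sends each other rater a *notice* determined by its outcome. Each of these raters sees her notice, decides whether to observe, and reports $a_i\in S$. Transfers depend on the reports and the lottery. Simultaneous reporting is the case in which notices are constant.

After each notice, a pure strategy determines a *map* from signals to reports. This map is constant if the rater does not observe. In the *honest profile*, every rater always observes and uses the identity map. An equilibrium is *strict* if each rater's strategy is her only best response.

**Definition:** A scheme is *all-or-nothing* if the honest profile is a strict Nash equilibrium and there are default reports $d_1,\dots,d_n$ that are sent with probability one in every other Nash equilibrium.

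Some ties must be excluded. If a nontrivial relabeling of the signals preserves their joint distribution and there are no outside interests, relabeled honesty is an equilibrium whenever honesty is.

**Definition:** The distribution has *no ties* if

1. $\Pr(s_2=s_3\mid s_1=s)$ has a unique minimizer $s^*$;
2. the numbers $g(a|s^*)$, $a\in S$, are distinct; and
3. the numbers $g(s^*|a)$, $a\in S$, are distinct.

**Lemma 1:** *For all $T,M\ge2$, the pairs $(p,f)$ with ties lie in a closed set of measure zero.*

The proof is in Appendix A. For a running illustration we borrow MRZ's example, in which two equally likely types produce a high signal, rather than a low one, with probabilities .85 and .45. Two raters agree with probability .66 when a third has the high signal and .56 when she has the low one, so $s^*$ is the low signal. A low signal has probability .46 after a low signal and .29 after a high one. Thus there are no ties.

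### 2.1 The Main Result

**Proposition 1:** *Suppose $n\ge3$ and the distribution has no ties. For every $B$ there is a two-round scheme that is all-or-nothing for all costs and outside interests bounded by $B$. Its only notice is a single bit, shown to raters 2 and 3.*

We first specify what an audit must do. For a distribution $x$ over rater 1's signals, let

$$Q_x(a,b)=\sum_s x(s)\Pr(s_2=a,s_3=b\mid s_1=s).$$

This will be the distribution of signals in the audit when $x$ describes the signals on which rater 1 triggers it. Let $x^*$ be the point mass on $s^*$, and put $Q^*=Q_{x^*}$.

Consider a game in which raters 2 and 3 observe their signals for free, report, and receive scores. Each may first receive a private notice, drawn independently of everything else. Call $(x,\sigma)$ an *equilibrium pair* if the reporting behavior $\sigma$ is an equilibrium when signals have distribution $Q_x$. The equilibrium pairs form a compact set. A *test* is a function $H$ of the notices and reports, and $\bar H(x,\sigma)$ denotes its expectation. Let $\sigma^*$ be honest reporting.

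**Definition:** The game and the test form an *audit at $s^*$* if

- (A1) $\sigma^*$ is a strict equilibrium under $Q^*$, and $\bar H(x^*,\sigma^*)=0$;
- (A2) $\bar H(x,\sigma)<0$ at every other equilibrium pair.

Our audit gives rater 3 a slight taste for higher reports. This leaves honest play intact, but opens a gap between the two raters' average reports whenever either of them mixes. The test penalizes that gap. It also rewards disagreement, which falls if signals are pooled.

**Lemma 2:** *If the distribution has no ties, there is an audit at $s^*$ without private notices.*

**Proof of Lemma 2:** Each $Q_x$ is a mixture of the matrices $f(\cdot|t)f(\cdot|t)^\top$. It is therefore symmetric and positive semidefinite, and its marginal $q_x$ is bounded below by $\min f>0$.

*The game.* Let $q=q_{x^*}=g(\cdot|s^*)$, and define

$$k(a,b)=\frac{Q^*(a,b)}{q(a)q(b)},\qquad R(a,b)=k(a,b)-\frac12\sum_c q(c)k(a,c)^2.$$

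The matrix $k$ is the Gram matrix of the functions $t\mapsto f(a|t)/q(a)$ under the positive weights $\Pr(t\mid s^*)$. If rows $a$ and $a'$ were equal, the corresponding functions would be equal. Signals $a$ and $a'$ would then give the same posterior over types, contrary to condition 3. So the rows are distinct.

Under $Q^*$ and against an honest opponent, a rater with signal $s$ who reports $a$ instead of $s$ loses

$$\frac12\sum_c q(c)\,[k(s,c)-k(a,c)]^2$$

in expected $R$-score, which is positive for $a\ne s$. Give rater 2 the score $R(a_2,a_3)$ and rater 3 the score $R(a_3,a_2)+\varepsilon a_3$. Choose $\varepsilon>0$ small enough that honesty remains strict under $Q^*$.

*Detecting mixed strategies.* Fix any equilibrium pair. Write $\sigma_2,\sigma_3$ as stochastic matrices with rows indexed by signals, and put

$$X=\sigma_3-\sigma_2,\qquad \Delta=E[a_3-a_2],\qquad D=\sum_s q_x(s)\Big(1-\sum_a\sigma_2(s,a)\sigma_3(s,a)\Big).$$

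Thus $D$ is the probability that the two strategies give different reports when run independently on the same signal. We claim that

$$0\le D\le C\Delta \tag{1}$$

for a constant $C>0$ that does not depend on the pair.

Neither rater gains by adopting the other's strategy. When we add these two inequalities, the second term of $R$ cancels, leaving

$$\varepsilon\Delta\ \ge\ \operatorname{tr}(X^\top Q_xXk)=\big\|Q_x^{1/2}Xk^{1/2}\big\|^2, \tag{2}$$

where $\|\cdot\|$ is the Euclidean norm on entries. In particular, $\Delta\ge0$.

Given signal $s$, rater 2's expected score from report $a$ exceeds rater 3's by $z(s,a)-\varepsilon a$, where $z(s,a)=(Q_xXk)(s,a)/q_x(s)$. By (2) and the Cauchy–Schwarz inequality,

$$|z(s,a)|\le\frac{\sqrt{Q_x(s,s)k(a,a)}}{q_x(s)}\sqrt{\varepsilon\Delta}\le\Lambda\sqrt{\varepsilon\Delta},$$

where $\Lambda=\max_a\sqrt{k(a,a)}/\min f$. Suppose that on signal $s$, rater 2 sometimes reports $a$ and rater 3 sometimes reports $b$. Both reports are optimal, so

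$$\varepsilon(b-a)\ge z(s,b)-z(s,a)\ge-2\Lambda\sqrt{\varepsilon\Delta}.$$

If $\Delta<\varepsilon/(4\Lambda^2)$, then $b-a>-1$, and hence $b\ge a$ because reports are integers. Averaging $b-a\ge\mathbf 1[a\ne b]$ gives $\Delta\ge D$. Otherwise $D\le1\le4\Lambda^2\Delta/\varepsilon$. This proves (1) with $C=\max\{1,4\Lambda^2/\varepsilon\}$.

Let $\phi(s)$ be a most likely report of rater 2 on signal $s$. Then $\Pr(a_2\ne\phi(s_2))\le D$, and comparing the two strategies on a common signal gives $\Pr(a_3\ne\phi(s_3))\le2D$. Therefore

$$\Pr\big[(a_2,a_3)\ne(\phi(s_2),\phi(s_3))\big]\le3C\Delta. \tag{3}$$

*The test.* For $0<\mu\le1$, let $h(a,b)=\mathbf 1[a\ne b]+\mu q(a)$. For any map $\psi:S\to S$, let

$$V(s,\psi)=E\big[h(\psi(s_2),\psi(s_3))\mid s_1=s\big].$$

By full support and condition 1, the expectation of the first term of $h$ is maximal exactly when $s=s^*$ and $\psi$ is a permutation. Among these choices, the second term has expectation $\mu\sum_a q(a)q(\psi(a))$. By condition 2, only the identity maximizes this sum. There are finitely many choices of $(s,\psi)$, so for small $\mu$ the unique maximizer of $V$ is $(s^*,\mathrm{id})$. Call the maximum $V^*$, and set

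$$H(a_2,a_3)=h(a_2,a_3)-V^*-(6C+1)(a_3-a_2).$$

Property (A1) holds. Since $0\le h\le2$, inequality (3) shows that every equilibrium pair satisfies

$$\bar H(x,\sigma)\le\sum_s x(s)\,[V(s,\phi)-V^*]-\Delta\le0.$$

Equality requires $x=x^*$, $\phi=\mathrm{id}$, and $\Delta=0$. By (3), both raters are then honest. This proves (A2). ■

The next lemma turns an audit into a scheme. We state it for general signals so that Section 2.4 can use it too.

**Lemma 3:** *Let $n\ge3$ signals have any full-support distribution on finite sets, each with at least two elements. Suppose that there is an audit at $s^*$, that $s_1$ is stochastically relevant for $s_2$, and that for each $i\ge2$ the numbers $\gamma_i(a)=\Pr(s_1=s^*\mid s_i=a)$ are distinct. Then for every $B$, some two-round scheme is all-or-nothing for all costs and outside interests bounded by $B$.*

**Proof of Lemma 3:** After rater 1 reports, the center secretly tosses a fair coin. It holds an audit if the coin shows heads and $a_1=s^*$. Raters 2 and 3 are told whether there is an audit and, if so, receive any notices it calls for. The other raters are told nothing.

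Put $Z=\mathbf 1[a_1=s^*]$. Let $r_i=\gamma_i/(2-\gamma_i)$ for $i=2,3$, and $r_i=\gamma_i$ for $i\ge4$. If rater 1 sends $s^*$ exactly when it is her signal, then $r_i(a)$ is the probability that $Z=1$ for a rater who has signal $a$ and has not been told of an audit. These probabilities are positive and distinct. Let $d_i$ be the report that minimizes $r_i$.

Let $L(a,b)=\ln\Pr(s_2=b\mid s_1=a)$. By stochastic relevance, this score makes honesty strictly optimal for rater 1 against an honest rater 2. Perturb it slightly, keeping that property, so that $L(\cdot,d_2)$ has a unique maximizer $d_1$ among reports other than $s^*$.

*Transfers.* For positive constants $\eta,\alpha,A$:

- Rater 1 receives $A(H+\eta)$ if there is an audit, $\alpha L(a_1,a_2)$ if the coin shows tails, and zero otherwise.
- In an audit, raters 2 and 3 receive $\alpha$ times their audit scores.
- In all other cases, rater $i\ge2$ receives $-\alpha(Z-r_i(a_i))^2$.

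*Choice of $\eta$.* By (A1), $(x^*,\sigma^*)$ has an open neighborhood $U$ throughout which the identity map beats every other map in the audit by a fixed margin, for each rater and notice. By (A2) and compactness, $\bar H\le-3\eta$ at all equilibrium pairs outside $U$ if $\eta$ is small enough.

Let $H_s$ be the expected test under honest play given $s_1=s$, so that $H_{s^*}=0$. Honesty remains an equilibrium when a little of the mass of $x^*$ moves to a signal $s\ne s^*$. Hence (A2) gives $H_s<0$. Reduce $\eta$ until $H_s\le-3\eta$ for all $s\ne s^*$.

*Choice of $\alpha$.* Costs and outside interests together alter any comparison by at most $2B$. We take $\alpha$ large enough for the following four statements to hold.

(a) If $(x,\sigma)\notin U$ and neither rater can raise her expected audit score by more than $2B/\alpha$ after any notice, then $\bar H(x,\sigma)<-2\eta$.

(b) If $(x,\sigma)\in U$, observing and reporting honestly is the only best response in the audit.

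(c) For a rater scored against $Z$, honesty is the only best response if $Z=\mathbf 1[s_1=s^*]$. Every best response sends $d_i$ if $Z$ is always zero.

(d) Among rater 1's maps that send $s^*$ exactly on signal $s^*$, the identity is strictly best if rater 2 is honest outside the audit. Among her maps that never send $s^*$, the constant $d_1$ is strictly best if rater 2 sends $d_2$ outside the audit.

If (a) failed for arbitrarily large $\alpha$, a limit point would be an equilibrium pair outside $U$ with $\bar H\ge-2\eta$, contrary to the choice of $\eta$. Each of (b), (c), and (d) rests on a positive margin in scores, which $\alpha$ scales above $2B$.

*Choice of $A$.* Let $W=\alpha(\max L-\min L)+2B$. Choose $A$ so that

$$\tfrac12A\eta\,\min_s\Pr(s_1=s)>W. \tag{4}$$

*Equilibria.* Take any Nash equilibrium. If rater 1 never sends $s^*$, there is no audit and $Z=0$. By (c) and (d), every rater sends her default.

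Suppose instead that she sends $s^*$ with positive probability. Let $x$ be the distribution of $s_1$ given that event, whether or not she has observed it. The audit is reached with positive probability, and its signals have distribution $Q_x$. The behavior $\sigma$ in the audit is therefore optimal to within $2B/\alpha$ in scores.

Rater 1 could replace each report of $s^*$ by $d_1$. Conditional on a replacement, she would give up $\frac12A(\bar H(x,\sigma)+\eta)$, and the rest of her payoff would change by at most $W$. This deviation is unprofitable, so (4) implies $\bar H(x,\sigma)>-2\eta$. By (a), the pair lies in $U$. By (b), the audit is played honestly.

Sending $s^*$ on signal $s$ therefore earns rater 1 an expected audit payment of $\frac12A(H_s+\eta)$. This equals $\frac12A\eta$ when $s=s^*$ and is at most $-A\eta$ otherwise. By (4), each of her best responses observes the signal and sends $s^*$ exactly when it is true. By (c), all raters scored against $Z$ are then honest. By (d), so is rater 1. The equilibrium is thus the honest profile.

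Finally, when the others are honest, (b), (c), (d), and (4) show that honesty is each rater's only best response. The honest profile is therefore a strict equilibrium. ■

**Proof of Proposition 1:** Lemma 2 supplies an audit without private notices. Since the raters' signals are exchangeable, condition 3 supplies the other two hypotheses of Lemma 3. ■

In the example, the center discloses a low first report half the time and otherwise stays silent. In equilibrium, either all raters are honest or all of them always report high.

Without outside interests, the default outcome does occur in some equilibrium. An equilibrium of the game in which observation is forbidden remains one when observation is allowed, since a signal then predicts nothing that affects payment. In this case the scheme has exactly two equilibrium distributions of signals and reports, the fewest possible when honesty is one of them.

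### 2.2 Paying for Participation

Large stakes need not imply large expected payments.

**Proposition 2:** *For any numbers $v_1,\dots,v_n$, the scheme of Lemma 3 can be chosen so that rater $i$'s expected transfer is $v_i$ under honesty and zero in the default outcome.*

**Proof of Proposition 2:** Add $\kappa_i+\beta_iZ$ to the transfer of each rater $i\ge2$. Add $\kappa_1+\beta_1\mathbf 1[\text{tails and }a_2\ne d_2]$ to rater 1's transfer. No rater can affect the expectation of her own added term, so the equilibria are unchanged. Each indicator vanishes in the default outcome and has positive expectation under honesty. Choose $\kappa_i$ to meet the default target, and then $\beta_i$ to meet the honest one. ■

Absent outside interests, any $v_i>c_i$ makes every rater strictly prefer the honest equilibrium. A center that knows the costs can therefore pay, on average, barely more than the cost of observation.

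### 2.3 The Need for a Second Round and a Third Rater

The audit is never reached in the default outcome. We now show that some such feature is essential. Call a scheme *inconclusive* if every notice that a rater can receive has positive probability after every first report. Simultaneous schemes are inconclusive, even if the center privately assigns random payment rules.

**Proposition 3:** *Take any number of raters and any full-support distribution of finite signals. Suppose all observation costs are positive and there are no outside interests. If honesty is a strict equilibrium of an inconclusive scheme, there is another equilibrium in which some rater's report depends on her signal. In particular, no simultaneous scheme is all-or-nothing, and neither is any two-round scheme for two raters with binary signals.*

We use the following standard facts (Harsanyi, 1973; Gül, Pearce, and Stacchetti, 1993; Ritzberger, 1994). For almost all payoffs, a finite game has finitely many equilibria, all regular. Each has an index of $+1$ or $-1$, and the indices sum to $+1$. A strict equilibrium has index $+1$. Deleting strategies that are not best responses to an equilibrium does not change its index.

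**Proof of Proposition 3:** Let $F$ be the compact set of mixed profiles in which nobody observes. Against a profile in $F$, a strategy that sometimes observes earns the same expected transfer as a mixture of strategies that never do. Because the scheme is inconclusive, its expected cost is bounded away from zero. Hence no such strategy is a best response on a neighborhood of $F$, even after a small perturbation of the normal-form payoffs.

Suppose all equilibria outside $F$ are strict, and let $m\ge1$ be their number. Perturb the payoffs slightly so that both the game and its restriction to $F$ have only regular equilibria. Every equilibrium of the perturbed game is near an equilibrium of the original. Those near a strict equilibrium coincide with it. Those near $F$ lie in $F$, and are exactly the equilibria of the restricted game. Their indices sum to one. The indices in the whole game therefore sum to $m+1$, a contradiction.

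So some equilibrium outside $F$ is not strict, and thus is not the honest profile. Someone pays to observe in it. She would not do so if all reporting behavior were independent of signals.

Now consider two raters with binary signals. A notice that can follow only one of the two first reports reveals that report. Rater 2's signal is then useless to her, and she will not pay for it. Any scheme in which honesty is an equilibrium must therefore be inconclusive. ■

### 2.4 Raters Who Differ

Raters may differ in taste or expertise, and their errors may be correlated. Lemma 2 then no longer applies. The center can still detect mixing by comparing a rater's behavior under different scoring rules, one of which it assigns to her privately at random.

**Proposition 4:** *Let $n\ge3$ raters have finite signal sets with at least two elements each, and at least three for raters 2 and 3. For almost every joint distribution and every $B$, there is a two-round scheme with private notices that is all-or-nothing for all costs and outside interests bounded by $B$.*

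Each rater still sends a single element of her own signal set. The proof is in Appendix A.

## 3 Limitations in Practice

### 3.1 Timing and Information

The center must know the distribution and keep its coin secret. Raters 2 and 3 must be able to wait for their notices before deciding whether to examine the product. We have also assumed that raters share no private signals beyond those modeled. Gao, Wright, and Leyton-Brown (2019) show how cheap shared signals can undermine peer prediction, and our results do not address that problem or binding side agreements.

### 3.2 The Size of Transfers

Proposition 2 controls expected transfers only. Realized transfers can be large and negative, particularly near a tie, and we do not provide limited liability or budget balance. The scheme also treats the first three raters differently from one another.

## 4 Conclusion

For almost every distribution in MRZ's model, three raters suffice to make honesty the only informative equilibrium, even when raters must pay to observe and have bounded interests of their own. The center achieves this by hearing one rater first and sometimes disclosing her report. With costly observation, simultaneous signal reports cannot achieve it, however many raters there are. We have not determined exactly which distributions with ties admit such a scheme, or whether two raters can suffice when signals are richer than binary.

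## A Proofs

**Proof of Lemma 1:** It is enough that the numbers $\Pr(s_2=s_3\mid s_1=s)$ be distinct and that conditions 2 and 3 hold with every signal in place of $s^*$. After clearing denominators, each of the finitely many excluded equalities is a polynomial equation in $(p,f)$. We need only find one point of the closed parameter set at which all these polynomials are nonzero.

Put probability one half on each of two types. Choose their signal distributions $f_1,f_2$ to be positive and strictly increasing in the signal. Within this open set, choose them to differ at every signal, to have different Euclidean norms, and to have distinct ratios $f_1(s)/f_2(s)$. The posterior probabilities $\pi(s)$ of the first type are then distinct, and

$$\Pr(s_2=s_3\mid s_1=s)=\pi(s)\|f_1\|^2+(1-\pi(s))\|f_2\|^2,$$

$$g(b|a)=\pi(a)f_1(b)+(1-\pi(a))f_2(b).$$

The first expression is one-to-one in $s$. The second is strictly increasing in $b$ and one-to-one in $a$. ■

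**Proof of Proposition 4:** Each of the following conditions holds outside the zero set of a nonzero polynomial in the joint probabilities:

- The distribution has full support, $s_1$ is stochastically relevant for $s_2$, and each $\gamma_i$ is one-to-one for every choice of $s^*$.
- The matrices $\Pr(s_2,s_3\mid s_1=s)$ have distinct Euclidean norms.
- Each of these matrices has distinct entries, rank at least three, and no two proportional rows or columns.

Assume them all, and let $s^*$ give the matrix $Q^*$ of largest norm. By Lemma 3, it suffices to construct an audit at $s^*$. Number each rater's reports by consecutive integers.

*Step 1: excluding beliefs.* Let $\nu_s$ be the distribution of $s_3$ given $s_2=s$ under $Q^*$. These beliefs are distinct and not collinear. Call a score $R(a_2,a_3)$ *proper* if, for every $s$, report $s$ is uniquely optimal at belief $\nu_s$. The proper scores form an open convex set.

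For any report $a$ and belief $\nu\ne\nu_a$, some proper score makes $a$ suboptimal at $\nu$. To see this, choose $a'$ so that $\nu_{a'}-\nu_a$ and $\nu-\nu_a$ are linearly independent. Choose a vector $\ell$ that has positive inner product with both and makes the values $\ell\cdot\nu_s$ distinct. Rank the reports by these values, noting that $a$ is not the highest. Place thresholds $\theta_1<\theta_2<\cdots$ strictly between consecutive values, with the threshold just above $\ell\cdot\nu_a$ lying below $\ell\cdot\nu$. Pay the report of rank $m$ the amount $\sum_{j<m}(\ell(a_3)-\theta_j)$. This score is proper, and at $\nu$ the report ranked just above $a$ beats $a$.

The beliefs with a zero entry form a compact set containing no $\nu_a$. So there is a finite list of proper scores such that, at any such belief, no report is optimal for the whole list.

*Step 2: the game.* Choose $\varepsilon>0$ so that $R\pm\varepsilon a_2$ is proper for every $R$ in the convex hull of the list. By inserting convex combinations, extend the list to $R^1,\dots,R^N$, with consecutive scores differing by less than $\varepsilon/2$ in every entry. Rater 2 is privately told a uniformly random pair $(j,\xi_2)\in\{1,\dots,N\}\times\{-1,1\}$. Her score is

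$$R^j(a_2,a_3)+\xi_2\varepsilon a_2.$$

Treat rater 3 in the same way, independently. Honesty is then a strict equilibrium under $Q^*$. Put $Y=\xi_2a_2+\xi_3a_3$.

Consider any equilibrium pair. Given her signal, rater 2's belief about $a_3$ does not depend on her notice. If $a^+$ is optimal after $(j,1)$ and $a^-$ after $(j,-1)$, adding the two optimality inequalities gives $a^+\ge a^-$. Hence $E[\xi_2a_2]\ge0$.

Equality requires that, for each signal and each $j$, one report be sent with certainty under both signs. That report beats every other by at least $\varepsilon$ under $R^j$, so it is also uniquely optimal under $R^{j+1}$. Rater 2 therefore uses a single map after all notices, and her report is optimal for the whole list. By Step 1, her belief has no zero entry, so rater 3 uses every report.

The same argument applies with the raters exchanged. Thus $EY\ge0$ at every equilibrium pair, and $EY=0$ only if each rater uses a fixed permutation.

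*Step 3: the test.* Let $h(a_2,a_3)=Q^*(a_2,a_3)-\|Q^*\|^2$. When both raters use fixed permutations, the Cauchy–Schwarz inequality gives

$$Eh\le\|Q_x\|\,\|Q^*\|-\|Q^*\|^2\le0.$$

Equality requires that $x=x^*$ and that the permutations preserve $Q^*$. Since its entries are distinct, both must be the identity.

Set $H=h-KY$ with $K>0$. Property (A1) holds. Take an open neighborhood of $(x^*,\sigma^*)$ in which all equilibrium pairs have honest reporting. At these pairs $EY=0$, so $\bar H<0$ unless $x=x^*$. Outside the neighborhood, pairs with $Eh<0$ have $\bar H<0$ because $EY\ge0$. The remaining equilibrium pairs form a compact set on which $EY>0$, so $\bar H<0$ there as well once $K$ is large. This proves (A2). ■
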